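# Motif Statistics and Finite-Time Spike Correlations Beyond Linear Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear response theory expresses the average spike correlation in a network through the frequencies of chain and diverging motifs. We prove a motif theory that needs no linearization. It applies to integrate-and-fire neurons, and to more general cells with bounded output, that are driven by independent white noise, coupled through delayed synapses, and observed for a fixed finite time. The only assumption on the weight matrix is a bound, of any size, on its operator norm. Given the mean input to each cell, the spike count covariance matrix is within $\epsilon$, in operator norm, of a weighted count of motifs with $\mathrm{polylog}(1/\epsilon)$ edges. The same formula serves for every graph and every network size $N$, and the result extends to all higher cumulants. For identical cells with equal mean inputs and nondegenerate counts, it gives the average correlation coefficient to within $\epsilon/N$ as a linear function of motif frequencies. The motifs involved are the connected ones in which every cell has a directed path to a recorded cell and every bridge separates recorded cells. Over our class of cell models this list is exact for pairs: each such motif count is a uniform limit of covariances.

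## 1 Introduction

Cortical neurons do not fire independently. Even weak correlations can set the size of the fluctuations in a population's output, and so limit what a downstream area can read from it (Zohary et al., 1994). Cortical wiring is also far from uniform, with some small subgraphs, or *motifs*, occurring much more often than chance predicts (Song et al., 2005). Since motifs can be counted in small groups of cells, one would like to know whether they determine the correlations of the whole network.

Hu et al. (2013) gave an answer within linear response theory. There the covariance matrix is proportional to $(\mathbf I-A\mathbf W)^{-1}(\mathbf I-A\mathbf W^T)^{-1}$, where $\mathbf W$ is the weight matrix and $A$ the gain of a cell. They showed that its average depends only on chain and diverging motifs, and that the smallest of these often predict it well. They left open whether the approach survives strong coupling, whether it predicts the variance of correlations across pairs, and how to predict the heterogeneity that the wiring creates.

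But do motifs determine correlations in the spiking network itself? And if so, which motifs? Spike generation is discontinuous, and with strong synapses there is no small parameter. The quantity of interest is also delicate. With signed weights of size $N^{-1/2}$, single correlations are of order $N^{-1/2}$, while their average is of order $1/N$. An approximation that is accurate for each pair need not say anything about the average.

We answer both questions for networks with independent white noise, synaptic delays and bounded cell outputs, observed for a fixed time. The weight matrix is arbitrary, subject to $\|\mathbf W\|\le g$ for some fixed $g$.

First, small motifs suffice. Given the cells' mean inputs, every cumulant tensor of the spike counts is approximated, uniformly in $N$ and $\mathbf W$, by a sum over an explicit family of *admissible* motifs (Theorem 4.1). In homogeneous networks this determines the mean and the variance of correlations across pairs on their natural scale $1/N$. It also shows that the scaled average correlation has a universal limit in homogeneous networks with independent centered weights.

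Second, the admissible family is the right one. Each admissible two-rooted motif count can be recovered from the covariances of suitably designed cells (Theorem 5.1). The admissible trees are exactly the chain and diverging motifs of the linear theory. All other admissible motifs contain cycles.

Sec. 2 describes the models and Sec. 3 the motifs. Sec. 4 contains the main theorem and Sec. 5 its converse. In Sec. 6 we show how to predict the mean inputs when they are not given. Earlier work and limitations are treated in the Discussion, and the remaining proofs are in the appendices.

## 2 Neuron models and measures of collective activity

### 2.1 Networks of integrate-and-fire neurons

The voltage of cell $i$ obeys
$$
\tau_m\dot v_i=-(v_i-E_L)+\psi(v_i)+E_i(t)+\sigma\Big[\dot B_i(t)+\sum_j W_{ij}s_j(t)\Big]. \tag{1}
$$
The $B_i$ are independent Brownian motions, and $\psi$ is zero or exponential. At threshold the cell spikes, is reset, and stays refractory for a fixed positive time. Its output $s_i$ is its spike train convolved with an alpha function delayed by $\tau>0$. The network starts in a deterministic state and is observed up to time $T=L\tau$.

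Split the synaptic input into its mean $\mu_i(t)=\sum_jW_{ij}\mathbf E s_j(t)$ and its fluctuation $x_i(t)$. The *type* $\theta_i$ of a cell consists of its parameters, its initial state and its mean drive $E_i+\sigma\mu_i$. The output of a cell is a function of its type and of the integral $\omega_i$ of its fluctuating input. Thus
$$
\omega_i(t)=B_i(t)+\int_0^t x_i,\qquad x_i=\sum_jW_{ij}(s_j-\mathbf E s_j),\qquad s_j=S_{\theta_j}(\omega_j). \tag{2}
$$

### 2.2 General cell models

Divide $[0,T)$ into $L$ *periods* of length $\tau$. A *cell model* is a map $S$ from continuous paths to functions of time, Borel in path and time, with two properties.

- **(C1)** The output in any period depends only on the path in earlier periods.
- **(C2)** For every path, the supremum of $|S(\omega)|$ plus its total variation is at most $b$.

For Eq. (1), the delay gives (C1) and the refractory time gives (C2). We do not assume that $S$ is continuous.

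From now on we fix any family $(S_\theta)$ of cell models. A *network* is a solution of Eq. (2), constructed period by period, for some $N$, some types $\theta_1,\dots,\theta_N$ and some real matrix with operator norm $\|\mathbf W\|\le g$. Unless stated otherwise, constants $C,c$ depend only on $L,\tau,b,g$.

A network is *homogeneous* if all cells have the same type. In Eq. (1) this means identical cells whose biases $E_i(t)$ cancel the differences in mean input. It plays the role of the bias adjustment in Hu et al. (2013).

The norm bound allows dense weights of size $1/N$, bounded-degree graphs with weights of order one, centered random weights of size $N^{-1/2}$, hubs with weights of size $N^{-1/2}$, and sums of these.

### 2.3 Measures of network correlation

An *observable* is a family $f=(f_\theta)$ of Borel functions of the path with $|f_\theta|\le1$. We write $f(i)=f_{\theta_i}(\omega_i)$. The spike count in any window inside $[0,T]$ is a constant multiple of an observable.

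Let $\kappa[f_1,\dots,f_n]$ be the tensor whose $(i_1,\dots,i_n)$ entry is the joint cumulant of $f_1(i_1),\dots,f_n(i_n)$. The covariance matrix is $\mathbf C=\kappa[f,f]$. We set
$$
\rho_{ij}=\frac{C_{ij}}{\sqrt{C_{ii}C_{jj}}},\qquad \langle\rho^k\rangle=\frac1{N(N-1)}\sum_{i\ne j}\rho_{ij}^k .
$$

A tensor with at least two indices becomes a matrix, called a *flattening*, when its indices are split into two nonempty groups. Its norm $\|X\|$ is the largest operator norm of a flattening. For a tensor with one index, $\|X\|$ is the largest absolute entry. An error $\epsilon$ in $\mathbf C$ in this norm is an error of at most $\epsilon/N$ in the average of its entries.

## 3 Graphical structure of neuronal networks

### 3.1 Admissible motifs

A *motif* $H$ is a finite directed graph, with loops and multiple edges allowed, together with *roots* $o_1,\dots,o_n$. The roots stand for the recorded cells and need not be distinct. Connectedness and cycles refer to the underlying undirected multigraph. A *bridge* is an edge whose removal disconnects it.

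We call $H$ **admissible** if:

- **(M1)** it is connected;
- **(M2)** every vertex is a root or has a directed path to a root;
- **(M3)** every bridge has a root on each side.

Consider an admissible tree with two roots. By (M3) it is a path between the roots, and by (M2) no interior vertex receives both of its edges. It therefore consists of two chains, possibly empty, leaving a common cell. These are the chain and diverging motifs of all orders.

The converging motif $j\to i\leftarrow k$ is not admissible for any choice of two roots. Reciprocal pairs and feedforward triangles are admissible with suitable roots. So is the *bi-fan*, in which two sources each project to both roots.

### 3.2 Motif frequencies and motif sums

Let $c$ be a bounded function of the types placed on the vertices $V(H)$. The weighted count of $H$ is the tensor
$$
\mathbf W_{H,c}(i_1,\dots,i_n)=\sum_{\substack{\varphi:V(H)\to\{1,\dots,N\}\\ \varphi(o_k)=i_k}}c\big((\theta_{\varphi(v)})_{v}\big)\prod_{u\to v}W_{\varphi(v)\varphi(u)} .
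$$
A **motif sum of order $r$** is a sum $\sum_H\mathbf W_{H,c_H}$ over the finitely many admissible $n$-rooted motifs with at most $r$ edges. The weights $c_H$ may not depend on $N$ or $\mathbf W$.

With a single type the weights are constants. We write $\mathbf W_H=\mathbf W_{H,1}$ and, for two roots, define the scaled frequency
$$
t(H,\mathbf W)=\frac1N\sum_{i,j}\mathbf W_H(i,j).
$$
For example, if all synapses have weight $w$, the diverging motif has $t=(Nw)^2(p^2+q_{\rm div})$ in the notation of Hu et al. (2013).

## 4 Impact of motifs in nonlinear networks

### 4.1 Results: small motifs determine correlations

**Theorem 4.1.** *There is $C=C(L,\tau,b,g)$ with the following property. For any observables $f_1,\dots,f_n$ and any $\Lambda\ge1$, there is a motif sum $\mathbf M$ of order at most $(n+\Lambda)^C$ such that*
$$
\big\|\kappa[f_1,\dots,f_n]-\mathbf M\big\|\le e^{-\Lambda}
$$
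*for every $N$, every assignment of types, and every $\mathbf W$ with $\|\mathbf W\|\le g$.*

The proof builds the weights from finitely many integrals involving isolated cells. The next two corollaries are proved in Appendix E. In both, the network is homogeneous, and $f$ has positive variance in an uncoupled cell.

**Corollary 4.2.** *Fix an integer $k\ge1$. For $0<\epsilon<1/2$ there are numbers $c_H$, indexed by the admissible two-rooted motifs with at most $C\log^C(1/\epsilon)$ edges, such that*
$$
\Big|\langle\rho^k\rangle-\frac1{N-1}\sum_Hc_H\,t(H,\mathbf W)\Big|\le\frac{\epsilon}{N-1}
$$
*for all $N\ge2$ and $\|\mathbf W\|\le g$. Moreover $|\langle\rho^k\rangle|\le C/N$. Here $C$ also depends on $k$, the cell model and $f$.*

The cases $k=1,2$ give the mean of the correlation coefficients and their variance across pairs.

**Corollary 4.3.** *For each $N$, let the $W_{ij}$ be independent and identically distributed with mean $0$ and variance $w^2/N$. Suppose that $N\,\mathbf E|W_{11}|^m\to0$ for each $m\ge3$, and that for some $g$ we have $\|\mathbf W\|\le g$ with probability tending to one. Then $N\langle\rho^k\rangle$, computed at fixed $\mathbf W$, converges in probability to a constant. The limit depends on the law of the weights only through $w^2$.*

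Gaussian weights are an example, as are centered and rescaled Erdős–Rényi weights with fixed connection probability.

### 4.2 First theory: tree motifs

If $|W_{ij}|\le g/N$, a motif with $v$ vertices and $e$ edges has $|t(H,\mathbf W)|\le g^eN^{v-e-1}$. Only trees then survive in Corollary 4.2 as $N\to\infty$, and we recover the motifs of the linear theory. However, small synapses alone do not make trees sufficient.

Take six target cells and $3K$ source cells, all of one type, with $K$ even. Each source excites two targets with weight $K^{-1/2}$, and each target has $K$ inputs. In network A the targets form three pairs, and each pair shares all its inputs. In network B they form two triples, and any two cells of a triple share $K/2$ inputs. In both cases $\|\mathbf W\|=\sqrt2$.

Let $\Phi(x)$ be the mean of $f$ in a cell receiving the deterministic input $x$. Let $X$ be the centered Gaussian process with the covariance of an uncoupled cell's output.

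**Proposition 4.4.** *Networks A and B have the same frequency of every tree motif, even if its vertices are labeled as sources and targets. If $\Phi(X)$ is not almost surely constant, the average covariance between distinct targets has a strictly larger limit in A than in B as $K\to\infty$.*

*Proof.* Map a tree into the network one edge at a time. The number of choices at each step depends only on whether the current cell is a source or a target. This proves the first claim.

Given the sources, the targets are independent, so two distinct targets have covariance $\mathrm{cov}(\Phi(x_i),\Phi(x_j))$. The function $\Phi$ is bounded and, by the Cameron–Martin formula, continuous on $L^2[0,T]$. Suppose the targets share a fraction $\varrho$ of their inputs. By the central limit theorem in $L^2[0,T]$ and Mehler's formula, their covariance tends to $\sum_{k\ge1}\alpha_k\varrho^k$. Here $\alpha_k\ge0$ is the variance of the $k$th Wiener chaos component of $\Phi(X)$.

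The two averages therefore differ in the limit by $\frac15\sum_{k\ge2}\alpha_k(1-2^{1-k})$. This is positive, because a bounded nonconstant variable is not Gaussian. ∎

The two networks are distinguished by the bi-fan, whose count is $((\mathbf W\mathbf W^T)_{ij})^2$.

### 4.3 Improved theory: propagating cumulants through the delays

To prove Theorem 4.1 we express cumulants in one period through higher cumulants in earlier periods. The error at each step must be independent of $N$. We use four lemmas, proved in Appendices A–D. The first explains where admissible motifs come from.

**Lemma 4.5.** *The following operations take motif sums to motif sums.*

*(a) Multiplying two tensors that share at least one index, without summing over it. Orders add, and $\|XY\|\le\|X\|\|Y\|$.*

*(b) Setting two indices equal. Neither the order nor the norm increases.*

*(c) Applying $\mathbf W$ to one index of a tensor that has at least two indices. The order increases by one, and the norm is multiplied by at most $g$.*

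We call anything built by these operations a *connected expression*. The Kronecker delta is a motif sum of order zero and norm one, and may be used as a factor.

The second lemma gives concentration at any coupling strength. Say that $G\ge0$ *controls* a function $F$ of the paths if
$$
\sum_j|F(\omega^{(j)})-F(\omega)|^2\le G(\omega)^2
$$
for every $\omega$ and all choices of $\omega^{(j)}$ that differ from $\omega$ only in the path of cell $j$.

**Lemma 4.6.** *If $F,G$ are bounded and Borel, and $G$ controls $F$, then $\|F-\mathbf EF\|_p\le C\sqrt p\,\|G\|_p$ for all $p\ge2$.*

For the rest of this section, $\eta_i$ is the path of cell $i$ before a given period. Its input in that period is $x_i\in L^2[0,\tau]$, with norm $|x_i|$. After the last period we set $x_i=0$.

The centered variable $x_i(t)$ is controlled by the constant $2bg$. Lemma 4.6 and Minkowski's inequality give $\||x_i|\|_p\le C\sqrt p$. Hence, for some $c_0\in(0,1]$,
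$$
\mathbf E\,e^{c_0|x_i|^2}\le2. \tag{3}
$$

For a family $h=(h_\theta(\eta,x))$ that is twice continuously differentiable in $x$, put
$$
[h]_a=\sup_{\theta,\eta,x}e^{-a|x|^2}\Big(|h|+|\nabla_xh|+\tfrac12\|\nabla_x^2h\|\Big).
$$
Then $[hh']_{a+a'}\le[h]_a[h']_{a'}$. We define $\kappa[h_1,\dots,h_n]$ from the variables $h(i)=h_{\theta_i}(\eta_i,x_i)$. The third lemma is the main estimate.

**Lemma 4.7.** *If $0<a\le c_0/(8n)$, then $\|\kappa[h_1,\dots,h_n]\|\le(Cn^3)^n\prod_k[h_k]_a$.*

The last lemma uses the smoothing effect of the noise. Let $f(\eta,\xi)$ be an observable of the past $\eta$ and of the increment path $\xi$ in the current period. Its conditional mean is $\phi(\eta,x)=\mathbf E f(\eta,B+\int_0^\cdot x)$.

**Lemma 4.8.** *Let $0<a\le1$ and let $D\ge1$ be an integer. Then $[\phi]_a\le3$, and there is a polynomial $P$ in $x$, of degree at most $d=11D/a^2$, with $[\phi-P]_a\le Ca^{-13}e^{-aD/8}$. For $x$ of bounded variation,*
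$$
P(\eta,x)=\int u_z(\eta)\prod_m\lambda_{z,m}(x)\;\nu(dz). \tag{4}
$$
*Here the $u_z$ are observables of the past. For each $z$ there are at most $d$ linear functionals $\lambda_{z,m}$, each bounded by one on cell outputs. The signed measure $\nu$ has total variation at most $C^d$ and does not depend on $f$.*

**Proof of Theorem 4.1.** We use induction on the number $\ell$ of periods on which the observables depend. If $\ell=0$ they are deterministic. The cumulant is then zero for $n\ge2$, and a weighted count of the one-vertex motif for $n=1$.

For the inductive step, let $\eta$ denote the paths before period $\ell$. Write "poly" for any quantity bounded by $(n+\Lambda)^C$.

*Step 1: condition on the past.* The law of total cumulance (Brillinger, 1969) states that
$$
\kappa(X_1,\dots,X_n)=\sum_{\pi}\kappa\big(\kappa(X_k:k\in A\mid\eta):A\in\pi\big), \tag{5}
$$
where $\pi$ runs over the partitions of $\{1,\dots,n\}$. Take $X_k=f_k(i_k)$.

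Given $\eta$, the cells are independent during period $\ell$. An inner cumulant therefore vanishes unless all its indices equal some $i$. In that case it is the usual polynomial in the conditional moments $\phi_{A'}(\eta_i,x_i)$, $A'\subset A$, where $\phi_{A'}$ is the conditional mean of $\prod_{k\in A'}f_k$.

Thus $\kappa[f_1,\dots,f_n]$ is a linear combination, with absolute coefficients summing to at most $n^{3n}$, of cumulant tensors of products of the $\phi_{A'}$, multiplied by Kronecker deltas. Each term has at most $n$ factors $\phi_{A'}$ in all.

*Step 2: replace conditional means by polynomials.* Take $a=c_0/(8n^2)$, and replace each $\phi_{A'}$ by the polynomial of Lemma 4.8. Suppose that $\delta=Ca^{-13}e^{-aD/8}\le1$. Make the replacements one at a time, and apply Lemma 4.7 with $na$ in place of $a$. The total error is at most
$$
n^{3n}\,(Cn^3)^n\,n\,4^n\,\delta .
$$
This is below $\frac12e^{-\Lambda}$ for some $D=$ poly. Then $d=$ poly as well.

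*Step 3: expand the polynomials.* Insert Eq. (4). We obtain an integral, of total mass $e^{\rm poly}$, of joint cumulants of products. Each involves at most $n'=$ poly factors, of the form $u(\eta_i)$ or
$$
\lambda(x_i)=\sum_jW_{ij}\big(\lambda(s_j)-\mathbf E\lambda(s_j)\big). \tag{6}
$$
Both $u$ and $\lambda(s)$ are observables of the first $\ell-1$ periods.

By Leonov and Shiryaev (1959), a joint cumulant of products is a sum over those partitions of the factors that link all the products together. Each partition contributes the product of the cumulants of its blocks.

A block consisting of a single factor (6) has cumulant zero. Any other block gives a cumulant tensor of earlier observables, with $\mathbf W$ applied to the indices that come from factors (6), and with some indices then set equal. In particular, $\mathbf W$ is applied only to tensors with at least two indices.

Because the partition links all the products, its blocks can be ordered so that each shares an index with a preceding one. Every term is therefore a connected expression in cumulant tensors of the first $\ell-1$ periods.

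*Step 4: use the inductive hypothesis.* Replace each of these tensors by a motif sum with error $e^{-\Lambda'}$. A tensor with $m\le n'$ indices has norm at most $(Cn'^3)^m$ by Lemma 4.7, and there are at most $n'^{\,n'}$ partitions. By Lemma 4.5 the total error is at most $e^{{\rm poly}-\Lambda'}$. This is below $\frac12e^{-\Lambda}$ for some $\Lambda'=$ poly.

Again by Lemma 4.5, each resulting term is a motif sum of order at most $n'+n'(n'+\Lambda')^C=$ poly. It remains to integrate their weights. Our construction uses only finite sums, products, and integrals against finite measures that do not depend on the observables. By the same induction, the weights are bounded uniformly over observables. They are also measurable in any parameter on which the observables depend jointly measurably. The integral is therefore again a motif sum. ∎

## 5 Which motifs are needed

### 5.1 Results: correlations determine the admissible motifs

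**Theorem 5.1.** *Let $H$ be an admissible two-rooted motif, and let $g,\epsilon>0$. There are a cell model (for some $L,\tau,b$) and constant multiples $f_1,f_2$ of observables such that*
$$
\|\kappa[f_1,f_2]-\mathbf W_H\|\le\epsilon
$$
*in every homogeneous network of these cells with $\|\mathbf W\|\le g$.*

The proof is in Appendix F. Each cell labels itself with random signs, and these allow the network to detect when two paths pass through the same cell.

**Corollary 5.2.** *For two sequences $\mathbf W_m,\mathbf W'_m$ of square matrices with bounded operator norms, the following are equivalent.*

*(i) For every admissible two-rooted motif, $t(H,\mathbf W_m)-t(H,\mathbf W'_m)\to0$.*

*(ii) For every cell model and observable, the difference between the values of $N^{-1}\sum_{i,j}C_{ij}$ in the two homogeneous networks tends to zero.*

*Proof.* Theorem 4.1 shows that (i) implies (ii). By polarization, (ii) extends to $\kappa[f_1,f_2]$. Theorem 5.1 then gives (i). ∎

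### 5.2 The size of the motifs

The order in Theorem 4.1 cannot in general be reduced to $o(\Lambda)$. Take $L=2$ and $\tau=1$. Let the output in the second period be $\mathrm{sign}\,\omega(1)$, and let $f=\mathrm{sign}(\omega(2)-\omega(1))$. In network A with weights $wK^{-1/2}$, the covariance of paired targets tends to $\frac2\pi\arcsin\frac{w^2}{1+w^2}$.

A motif sum of order $r$ is a polynomial of degree at most $r$ in $w$. If order $o(\Lambda)$ sufficed, the limit could be approximated on $[0,1]$ by polynomials faster than at any geometric rate. By Bernstein's theorem it would extend to an entire function. This is impossible, since $w^2/(1+w^2)$ has poles.

## 6 Heterogeneous networks

Theorem 4.1 allows all cells to differ, but its weights involve their mean inputs $\mu_i$. Now suppose that we know only $\mathbf W$ and the isolated cells, with fixed biases. The network is then Eq. (2) without the subtraction of $\mathbf Es_j$. The mean inputs can be predicted as well, using somewhat larger motifs.

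Fix $\delta>0$. Suppose that predictions $\hat\mu_i$ have been made before period $\ell$. They define types up to that time, through the shifted maps $\omega\mapsto S(\omega+\int\hat\mu_i)$, with observables shifted in the same way. For $t$ in period $\ell$, let $\tilde m(t)$ be the one-rooted motif sum that approximates the vector $\mathbf Es(t)$ to within $\delta$ for these types. Set $\hat\mu(t)=\mathbf W\tilde m(t)$. After the last period, let $\hat{\mathbf M}$ be the motif sum of accuracy $\delta$ for the covariance matrix, evaluated at the predicted types.

**Proposition 6.1.** *Let $\|\mathbf W\|\le g$, $0<\epsilon<1/2$ and $\delta=c\epsilon N^{-3/2}$. This deterministic recursion uses motifs with at most $C\log^C(N/\epsilon)$ edges. It satisfies $\sup_{i,t}|\hat\mu_i(t)-\mu_i(t)|\le\epsilon$ and $\|\hat{\mathbf M}-\mathbf C\|\le\epsilon$.*

*Proof.* Let $\hat m$ be the exact mean output of the network (2) with the predicted types. By (C1) and Theorem 4.1, $|\tilde m_j-\hat m_j|\le\delta$. This network is the true one with the additional deterministic drive $\mathbf W(\tilde m-\hat m)$.

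The $L^2$ norm of that drive, over cells and time, is at most $g\delta\sqrt{NT}$. By the Cameron–Martin formula and Pinsker's inequality, the two laws differ by at most this amount in total variation. Each mean output and each covariance therefore changes by at most $C\delta\sqrt N$. The two errors in the statement are at most $C\delta N$ and $C\delta N^{3/2}$. ∎

## 7 Discussion

### Summary: predicting correlations from motifs without linearization

For noisy cells with delayed, bounded outputs and weights of bounded norm, motifs of bounded size determine finite-time correlations to any fixed accuracy, once the mean inputs are given. The conditions on these motifs have simple meanings. Condition (M2) expresses causality. Condition (M3) holds because a group of unrecorded cells attached by a single edge contributes only to a mean input.

### Relationship to other studies

Path expansions of covariances were given by Pernice et al. (2011) and Trousdale et al. (2012). Hu et al. (2013, 2014) resummed them and extended them to higher cumulants of linear systems. For nonlinear point processes, Ocker et al. (2017) developed a formal loop expansion in which motifs with cycles already appear. Theorem 4.1 supplies an approximation by such motifs with an error that is uniform in network size. It does not assert that their series converges.

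Clark (2026) and Wakhloo and Mizera (2026) derived effective linear formulas for covariances in random nonlinear networks, using cavity and diagrammatic methods. The off-diagonal source terms neglected in the latter work are of order $1/N$, which is the scale studied here. Sherf et al. (2026) developed a mean-field theory for random rate networks with prescribed motif statistics.

Subgraph statistics are known to govern leading-order averages over cells in several separate regimes. These are tree statistics for weak synapses (Jabin and Zhou, 2023), local neighborhoods for sparse graphs (Lacker et al., 2023), and the traffic distribution of Male (2020) for polynomial iterations (Gorini et al., 2026). Dembo et al. (2021) proved universality at that order for diffusions with random weights. Our theorem concerns fluctuations, allows discontinuous cells, and assumes neither randomness nor a limiting structure for $\mathbf W$.

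Several tools are borrowed. The role of bridges in norm bounds for graph sums is described by Mingo and Speicher (2012). Appendix C combines the formula of Good (1975) with an iteration of moment inequalities in the style of Adamczak and Wolff (2015). Cumulants have been propagated layer by layer in random feedforward networks by Hanin (2022) and Wu et al. (2026).

### Limitations

The observation time is fixed, and our constants grow very quickly with the number of delays. We prove nothing about the stationary, infinite-window correlations used by Hu et al. (2013), or about zero delay. Our bounds are not numerically practical, and they do not explain the accuracy of second order motifs in particular ensembles.

Under Dale's law, $\mathbf W$ has the same norm as the matrix of its absolute values. Balanced networks with $K$ inputs of size $K^{-1/2}$ (Renart et al., 2010) then have norm of order $\sqrt K$. They are not covered uniformly in $K$ unless the mean connectivity is removed.

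Finally, the cells in Theorem 5.1 are designed for the purpose. A particular integrate-and-fire model might need fewer motifs.

## Appendix A: Proof of Lemma 4.5

*Norms.* Every entry of a tensor is bounded by its norm. This covers all cases in which the result has one index. Part (c) is immediate. In part (b), each new flattening is a submatrix of an old one.

For (a), let $X$ and $Y$ have index sets $U$ and $V$. Split $U\cup V$ into row indices $I$ and column indices. If both $U$ and $V$ are split, the flattening of $XY$ is a submatrix of a Kronecker product of flattenings of $X$ and $Y$.

Otherwise we may assume $U\subset I$. Then $V$ is split, because it meets $U$ and contains all the column indices. The matrix acts as a flattening of $Y$ followed by the map $u(i_{V\cap I})\mapsto X(i_U)u(i_{V\cap I})$. This map has squared norm
$$
\max_{i_{U\cap V}}\sum_{i_{U\setminus V}}|X(i_U)|^2\le\|X\|^2 .
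$$

*Motifs.* Operations (a) and (b) identify roots, and clearly preserve (M1) and (M2). A bridge of the new motif was a bridge of the motif it came from. Each of its ends was joined to a root without using that edge, and still is.

Operation (c) adds an edge from a root to a new vertex, which takes over as that root. The new edge has the other roots on its far side. The conditions on old vertices and old bridges persist. ∎

## Appendix B: Proof of Lemma 4.6

For a real function of independent variables and $p\ge2$, Theorem 2 of Boucheron et al. (2005) gives
$$
\|(F-\mathbf EF)_+\|_p\le2\sqrt p\,\Big\|\Big(\sum_j\mathbf E'(F-F^{(j)})_+^2\Big)^{1/2}\Big\|_p .
$$
Here $F^{(j)}$ has variable $j$ resampled, and $\mathbf E'$ averages over the new value. Applied to $\pm F$, this proves the lemma for independent paths. Complex functions are split into real and imaginary parts.

We now use induction on the number of periods. Write $\omega=(\eta,y)$, where $y$ consists of the increments in the last period. Given $\eta$, the $y_i$ are independent Brownian motions with drifts $x_i(\eta)$. Put $\hat F=\mathbf E[F\mid\eta]$ and $\hat G^2=\mathbf E[G^2\mid\eta]$. The independent case gives $\|F-\hat F\|_p\le4\sqrt p\|G\|_p$. Since $\|\hat G\|_p\le\|G\|_p$, it suffices to show that $C\hat G$ controls $\hat F$.

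Changing $\eta$ to $\eta^{(j)}$ changes the output of cell $j$ by some $\Delta_j$ with $|\Delta_j|\le2b\sqrt\tau$. The vector of drifts changes by $k_j=(W_{ij}\Delta_j)_i$. With $\beta=2bg\sqrt\tau$, we have $|\sum_j\alpha_jk_j|\le\beta|\alpha|$ for all $\alpha$. The Gram matrix $Q_{jj'}=\langle k_j,k_{j'}\rangle$ thus has norm at most $\beta^2$.

Let $\mathcal E_j$ be the density of the law of $y$ given $\eta^{(j)}$ with respect to its law given $\eta$. By the Cameron–Martin formula, the $\mathcal E_j$ have mean one and covariances $e^{Q_{jj'}}-1$. Entrywise powers of $Q$ are submatrices of its Kronecker powers, so this covariance matrix has norm at most $e^{\beta^2}$. With expectations conditional on $\eta$,
$$
\hat F(\eta^{(j)})-\hat F(\eta)=\mathbf E\big[(F(\eta^{(j)},y)-F(\eta,y))\,\mathcal E_j\big]+\mathrm{cov}\big(F(\eta,y),\mathcal E_j\big).
$$

By Cauchy–Schwarz, the squares of the first terms sum to at most $e^{\beta^2}\hat G^2$. By the bound on the covariance matrix, the squares of the second terms sum to at most $e^{\beta^2}\mathrm{var}(F\mid\eta)$. The Efron–Stein inequality gives $\mathrm{var}(F\mid\eta)\le\hat G^2$. Hence $2e^{\beta^2/2}\hat G$ controls $\hat F$. ∎

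## Appendix C: Proof of Lemma 4.7

Normalize so that $[h_k]_a\le1$. The case $n=1$ follows from Eq. (3), so let $n\ge2$.

Take $n$ independent copies of the network. Together they form a network with the same norm, to which Lemma 4.6 applies. With $\zeta$ a primitive $n$th root of unity and superscripts denoting copies, set
$$
Y_{k,i}=\sum_{m=1}^n\zeta^mh_k^{(m)}(i),\qquad\Omega_i=\sum_{m=1}^ne^{2a|x_i^{(m)}|^2}.
$$
Eq. (3) gives $\|\Omega_i\|_{4n}\le2n$.

A joint cumulant of $q$ of the $Y$'s is $\sum_m\zeta^{mq}$ times the corresponding cumulant of the $h$'s. All products of $q$ of the $Y$'s with $1\le q<n$ therefore have mean zero, while
$$
\mathbf E\prod_{k=1}^nY_{k,i_k}=n\,\kappa[h_1,\dots,h_n](i_1,\dots,i_n). \tag{7}
$$

For $I\subset\{1,\dots,n\}$ of size $q<n$, and an array $A$ with Euclidean norm $|A|$, put
$$
Z=\sum_{i_I}A(i_I)\prod_{k\in I}Y_{k,i_k}.
$$
We claim that, for $\Gamma=C_*n^3$ with $C_*$ large,
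$$
\|Z\|_{p_q}\le \Gamma^q|A|,\qquad\text{where}\quad \frac1{p_q}=\frac{n+q}{4n}. \tag{8}
$$
Note that $2\le p_q\le4$. Applying Eq. (8) to $I$ and its complement, and Cauchy–Schwarz to Eq. (7), bounds every flattening by $\Gamma^n$. It remains to prove Eq. (8). We use induction on $q$, the case $q=0$ being trivial.

Choose a changed past for each of the $nN$ cells. Let $\delta_k(j,i)$ be the change in $Y_{k,i}$ caused by changing cell $j$ alone. For $j$ in copy $m$, Taylor's theorem gives
$$
\zeta^{-m}\,\frac{\delta_k(j,i)}{\Omega_i}=W_{ij}\langle u_i,\Delta_j\rangle+O(W_{ij}^2)+O(1_{i=j}).
$$
Here $u_i=\nabla_xh_k^{(m)}(i)/\Omega_i$ has norm at most one, and $\Delta_j$ is as in Appendix B. For the remainders we used $|x+x'|^2\le2|x|^2+2|x'|^2$ with $|x'|\le\beta$.

Each of the three terms is a matrix of bounded norm. The first factors through $\mathbf W\otimes\mathbf I$. The second has bounded absolute row and column sums. The third is diagonal. Stacking the copies, the matrix $\delta_k(j,i)/\Omega_i$ has norm at most $C\sqrt n$.

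For nonempty $U\subset I$, the matrix with entries $\prod_{k\in U}\delta_k(j,i_k)/\Omega_{i_k}$, rows $j$ and columns $i_U$, consists of rows of a Kronecker product. Its norm is at most $(C\sqrt n)^{|U|}$.

The change in $Z$ caused by cell $j$ is
$$
\sum_{\emptyset\ne U\subset I}\sum_{i_U}Z_{i_U}\prod_{k\in U}\delta_k(j,i_k),\qquad Z_{i_U}=\sum_{i_{I\setminus U}}A(i_I)\prod_{k\in I\setminus U}Y_{k,i_k}.
$$
Hence $Z$ is controlled by
$$
G=\sum_{\emptyset\ne U\subset I}(C\sqrt n)^{|U|}\Big(\sum_{i_U}|Z_{i_U}|^2\prod_{k\in U}\Omega_{i_k}^2\Big)^{1/2}.
$$
For $|U|=u$, Hölder's inequality and the inductive hypothesis give
$$
\Big\|Z_{i_U}\prod_{k\in U}\Omega_{i_k}\Big\|_{p_q}\le(2n)^u\|Z_{i_U}\|_{p_{q-u}}\le(2n)^u\Gamma^{q-u}|A(i_U,\cdot)|.
$$
Now use $\mathbf EZ=0$, Lemma 4.6, and Minkowski's inequality in $L^{p_q/2}$:
$$
\|Z\|_{p_q}\le C\sum_{u=1}^q\binom qu(Cn^{3/2})^u\Gamma^{q-u}|A|\le C\big(e^{C/C_*}-1\big)\Gamma^q|A|.
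$$
For $C_*$ large this is Eq. (8). ∎

## Appendix D: Proof of Lemma 4.8

We suppress $\theta$ and $\eta$, since all bounds are uniform in them. Write $B(x)=\int x\,dB$ and $y=|x|^2$. The Cameron–Martin formula gives
$$
\phi(x)=e^{-y/2}\,\mathbf E\big[f(B)e^{B(x)}\big].
$$
In a unit direction $v$, the first two derivatives of $\phi$ are bounded by $\mathbf E|B(v)|\le1$ and $\mathbf E|B(v)^2-1|\le\sqrt2$. So $[\phi]_a\le3$.

Let $A_D(x)=\sum_{k\le D}\mathbf E[f(B)B(x)^k]/k!$. We compare the tail and the head of the exponential series with $\gamma^{-D}e^{\gamma|B(x)|}$, taking $\gamma^2=1+a$ and $\gamma^2=a/2$ respectively. Since $\mathbf Ee^{\gamma|B(x)|}\le2e^{\gamma^2y/2}$,
$$
|\phi-e^{-y/2}A_D|\le2(1+a)^{-D/2}e^{ay/2},\qquad|A_D|\le2(2/a)^{D/2}e^{ay/4}.
$$

The Laguerre polynomials $L_m(s)=\sum_k\binom mk(-s)^k/k!$ satisfy, for $s\ge0$ and $0<\varsigma<1$,
$$
|L_m(s)|\le e^{s/2},\qquad(1-\varsigma)\sum_{m\ge0}\varsigma^mL_m(s)=e^{-s\varsigma/(1-\varsigma)}
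$$
(Szegő, 1975, Eqs. 7.21.3 and 5.1.9). Take $\varsigma=1/(1+a)$ and $s=ay/2$. The first $M$ terms form a polynomial $q_M(y)$ with $|e^{-y/2}-q_M(y)|\le(1+a)^{-M}e^{ay/4}$.

Set $M=\lceil4/a^2\rceil D$ and $P=P_D=q_M(|x|^2)A_D(x)$. Its degree is at most $11D/a^2$. Using $\log(1+a)\ge a/2$ and $\log(2/a)\le2/a$, we find
$$
|\phi-P_D|\le4e^{-aD/4}e^{a|x|^2/2}.
$$

For the derivatives we use Markov's inequality, $\max|p'|\le(\deg p)^2\max|p|$ on $[-1,1]$. Apply it twice to $P_{D+1}-P_D$ on the segment $x+sv$, $|s|\le1$, where $|x+sv|^2\le2|x|^2+2$. This gives $[P_{D+1}-P_D]_a\le C(D/a^2)^4e^{-aD/4}$. Summing from $D$ onward yields $[\phi-P_D]_a\le Ca^{-13}e^{-aD/8}$.

Finally, integration by parts and (C2) show that the functionals $x\mapsto B(x)/(b\max|B|)$ and $x\mapsto x(t)/b$ are bounded by one on cell outputs. In terms of these, $A_D$ has the form (4), with $u_z=f(\cdot,B)$ and mass at most $\mathbf Ee^{b\max|B|}\le C$. The factor $q_M(\int x(t)^2dt)$ has that form with mass at most $(1+b^2\tau)^M$. Multiplying the two gives Eq. (4). ∎

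## Appendix E: Proofs of Corollaries 4.2 and 4.3

**Corollary 4.2.** We first bound the variances from below. Let $\mathbb P$ be the law of the network. Let $\mathbb Q$ be the law obtained by deleting the drift of cell $i$ while keeping the constants $\mathbf Es_j$. Under $\mathbb Q$, the path $\omega_i$ is Brownian.

The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ on the first $\ell$ periods is $h_\ell=\frac12\sum_{k\le\ell}\mathbf E_{\mathbb Q}|x_i^k|^2$, where $x_i^k$ is the input in period $k$. For functions $X$ of these periods, the entropy inequality states that $\mathbf E_{\mathbb Q}X\le h_\ell+\log\mathbf E_{\mathbb P}e^X$. With Eq. (3) it gives $c_0\mathbf E_{\mathbb Q}|x_i^{\ell+1}|^2\le h_\ell+\log2$. Hence $h_L\le C$.

Taking $X=1_A\log(1/\mathbb P(A))$ now gives $\mathbb Q(A)\log(1/\mathbb P(A))\le C$. There are $\alpha<\alpha'$ such that $\{f\le\alpha\}$ and $\{f\ge\alpha'\}$ have positive Wiener measure. Their probabilities under $\mathbb P$ are therefore bounded below, so $v\le C_{ii}\le1$ for a fixed $v>0$.

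Let $\mathbf M$ approximate $\mathbf C$ within $\delta\le v/2$. The Taylor series at $2$ gives a polynomial $q$, of degree $O(\log(1/\delta))$, within $\delta$ of $s^{-1/2}$ on $[v/2,2]$. Lemma 4.7 gives $\|\mathbf C\|\le C$. By Lemma 4.5, the matrix $(\rho_{ij}^k)$ has bounded norm and is within $C\delta$ of the motif sum $\big(q(M_{ii})M_{ij}q(M_{jj})\big)^k$.

Apply $N^{-1}\sum_{i,j}$ and subtract the diagonal contribution $1$, which is the frequency of the one-vertex motif. Taking $\delta=\epsilon/C$ completes the proof. ∎

**Corollary 4.3.** We use the standard moment count for random matrices (see Male, 2020). Group the maps $\varphi$ in $t(H,\mathbf W)$ by the shape of their image, which is connected, with $v$ vertices and $e$ distinct directed edges. A group has mean zero unless each edge is used at least twice, and then its mean is $O(N^{v-1-e})$. Only trees with each edge used exactly twice survive in the limit, and each contributes $w^{2e}$.

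Only pairs of maps that share an edge contribute to the variance. Their union is connected, so the variance is $O(1/N)$. Each $t(H,\mathbf W)$ thus converges in probability to a constant determined by $H$ and $w^2$.

By Corollary 4.2, for each $\epsilon$ there is a constant within $2\epsilon$ of $N\langle\rho^k\rangle$ with probability tending to one. These constants converge as $\epsilon\to0$. They are the same for any two laws with the same $w^2$, if we use the larger of the two values of $g$. ∎

## Appendix F: Proof of Theorem 5.1

*An ideal cell.* By (M2), each non-root vertex of $H$ has a shortest directed path to the set of roots. Choose the first edge of one such path for each of them. These edges form a forest directed toward the roots. List the edges of $H$ as $e_1,\dots,e_m$, with the non-forest edges first and each forest edge after all edges that enter its tail.

Take $\tau=1$ and $L=m+1$. In the first period all outputs vanish. Each cell $i$ uses its noise to draw independent uniform signs: $\chi_0(i)$, and $\chi_e(i)$ for each non-forest edge.

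Period $k+1$ is assigned to $e=e_k$. In it, cell $j$ emits a constant message $s_e(j)$, and cell $i$ reads the increment of its own path,
$$
y_e(i)=\sum_jW_{ij}\big(s_e(j)-\mathbf Es_e(j)\big)+z_e(i). \tag{9}
$$
The $z_e(i)$ are independent standard normal variables. For each vertex $u$ define
$$
Y_u(i)=\prod_{e\text{ entering }u}y_e(i)\prod_{\substack{e\text{ leaving }u\\ \text{non-forest}}}\chi_e(i).
$$
A non-forest edge carries the message $s_e=\chi_e$. The forest edge leaving $u$ carries $s_e=Y_u$. If the roots are distinct, take $f_1=Y_{o_1}$ and $f_2=Y_{o_2}$. Otherwise take $f_1=\chi_0Y_{o_1}$ and $f_2=\chi_0$.

*The ideal covariance is $\mathbf W_H$.* For the moment omit the subtraction of means in Eq. (9), and expand $Y_u(i)$ into monomials in the $\chi$'s and $z$'s. Let $T_u$ be the set of vertices whose forest path passes through $u$. Each monomial contains at most one variable $z_e$ for each $e$, so monomials containing any $z$ have mean zero. In the others, $\chi_e$ occurs once for each end of $e$ in $T_u$.

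If $u$ is not a root, then $T_u$ contains no root. By (M3), some non-forest edge has exactly one end in $T_u$, and so $\mathbf EY_u=0$. All messages are therefore centered, and the omitted subtraction has no effect. If the roots are distinct, (M1) gives $\mathbf Ef_1=\mathbf Ef_2=0$ in the same way.

Suppose the roots are distinct, and expand $f_1(i)f_2(j)$. Again the monomials containing a $z$ have mean zero. In the others, each $\chi_e$ occurs twice. It occurs at the cell assigned to the tail of $e$, and at the presynaptic cell summed over in $y_e$. Taking the expectation forces these two cells to coincide, and what remains is $\mathbf W_H(i,j)$. If the roots coincide, the same argument applies to $Y_{o_1}(i)$, and $\chi_0$ forces $i=j$.

*Making the cell bounded.* We clip the readings $y_{e_k}$ to intervals $[-R_k,R_k]$, one at a time, always subtracting the current means in Eq. (9). Once all are clipped, we have a cell model satisfying (C1) and (C2), and $f_1,f_2$ are bounded. Suppose $R_1,\dots,R_{k-1}$ have been chosen. It suffices to show that clipping the $k$th reading changes $\kappa[f_1,f_2]$ by at most $\epsilon/m$ when $R_k$ is large, uniformly in $N$ and $\mathbf W$.

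Eliminate the later, unclipped readings in reverse order, using the Leonov–Shiryaev formula and Eq. (9) as in Step 3 of Sec. 4.3. A reading alone in its block contributes zero, and the fresh noise $z_e$ contributes only Kronecker deltas. This writes $\kappa[f_1,f_2]$ as a fixed finite sum of connected expressions in the joint cumulant tensors of the signs and the first $k$ readings. By Lemma 4.5, it is enough that these tensors be uniformly bounded and converge uniformly to their unclipped values as $R=R_k\to\infty$.

By Eq. (5), they are finite sums, up to Kronecker deltas, of cumulant tensors of products of functions
$$
u(\eta)\,\mathbf E\,\mathrm{clip}_R(\bar x+z)^q ,
$$
where $u$ is bounded, $\bar x=\int_0^1x$, and $z$ is standard normal. We have $|\mathrm{clip}_R(y)^q-y^q|\le|y|^{q+1}/R$. Differentiating the Gaussian density shows that clipping changes these functions, and their first two derivatives, by at most $C_q(1+|x|)^{q+1}/R$. They therefore converge in $[\cdot]_a$ for every $a>0$, and their limits have finite norm.

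All messages up to the current period are bounded in terms of $R_1,\dots,R_{k-1}$ alone. Lemma 4.7 thus applies with constants independent of $R$, $N$ and $\mathbf W$, and gives the required bounds and convergence. ∎

## References

R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Relat. Fields* 162, 2015.

S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 2005.

D. Brillinger. The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.* 21, 1969.

D. Clark. Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489, 2026.

A. Dembo, E. Lubetzky and O. Zeitouni. Universality for Langevin-like spin glass dynamics. *Ann. Appl. Probab.* 31, 2021.

I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.* 78, 1975.

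N. Gorini, C. Jones, D. Kunisky and L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.

B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. arXiv:2204.01058, 2022.

Y. Hu, J. Trousdale, K. Josić and E. Shea-Brown. Motif statistics and spike correlations in neuronal networks. *J. Stat. Mech.* P03012, 2013. arXiv:1206.3537.

Y. Hu, J. Trousdale, K. Josić and E. Shea-Brown. Local paths to global coherence: cutting networks down to size. *Phys. Rev. E* 89, 2014.

P.-E. Jabin and D. Zhou. The mean-field limit of sparse networks of integrate and fire neurons. Preprint, 2023.

D. Lacker, K. Ramanan and R. Wu. Local weak convergence for sparse networks of interacting processes. *Ann. Appl. Probab.* 33, 2023.

V. Leonov and A. Shiryaev. On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4, 1959.

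C. Male. Traffic distributions and independence. *Mem. Amer. Math. Soc.* 267, 2020.

J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262, 2012.

G. Ocker, K. Josić, E. Shea-Brown and M. Buice. Linking structure and activity in nonlinear spiking networks. *PLoS Comput. Biol.* 13, 2017.

V. Pernice, B. Staude, S. Cardanobile and S. Rotter. How structure determines correlations in neuronal networks. *PLoS Comput. Biol.* 7, 2011.

A. Renart et al. The asynchronous state in cortical circuits. *Science* 327, 2010.

N. Sherf, K. Bassler, K. Josić and X. Pitkow. A unified dynamical mean-field theory for local structures in random neural networks. arXiv:2612.02211, 2026.

S. Song et al. Highly nonrandom features of synaptic connectivity in local cortical circuits. *PLoS Biol.* 3, 2005.

G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

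J. Trousdale, Y. Hu, E. Shea-Brown and K. Josić. Impact of network structure and cellular response on spike time correlations. *PLoS Comput. Biol.* 8, 2012.

A. Wakhloo and S. Mizera. Connectivity from activity in spiking neural networks. arXiv:2611.21592, 2026.

W. Wu et al. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.

E. Zohary, M. Shadlen and W. Newsome. Correlated neuronal discharge rate and its implications for psychophysical performance. *Nature* 370, 1994.
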